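\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Complex moments for permutation matrices]{Complex moments of the
characteristic polynomial of a permutation matrix inside the unit disc:
a short proof}
\author{Claude}
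\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Z_n(x)=\det(I-xg)$, where $g$ is a uniformly distributed $n\times n$
permutation matrix. Zeindler proved that $\E{\prod_{j=1}^p Z_n^{s_j}(x_j)}$
tends to an explicit infinite product whenever $s_j\in\C$ and $|x_j|<1$.
We give a short elementary proof. Colouring the cycles shows that the moment
for $S_n$ is the $n$-th partial sum of the series obtained by multiplying out
this product, and the series converges absolutely. An exponential error bound,
the holomorphicity of the limit and convergence in distribution, all for
$|x_j|<1$, follow as corollaries.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Keating and Snaith \cite{KS} computed the moments of the characteristic
polynomial of a Haar unitary matrix and used them to model the Riemann zeta
function. They also proved a central limit theorem for the logarithm of this
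polynomial. Hambly, Keevash, O'Connell and Stark \cite{HKOS} proved such a
limit theorem for permutation matrices, at suitable points of the unit circle.
The moments for permutation matrices were then studied by Zeindler \cite{Z}.

Let $\sigma$ be uniformly distributed on the symmetric group $S_n$, and let
$g=(\delta_{i,\sigma(j)})$ be its matrix. After reordering the basis, $g$ has
one block for each cycle $c$ of $\sigma$. Writing $|c|$ for the length of $c$,
we have
\[
Z_n(x):=\det(I-xg)=\prod_{c}\bigl(1-x^{|c|}\bigr).
\]
As in \cite{Z}, complex powers are taken cycle by cycle, always with the
principal branch $\Log$ of the logarithm. Thus for $\bs,\bx\in\C^p$ with
$\norm{\bx}:=\max_j|x_j|<1$ we put
\begin{equation}\label{eq:defZ}
Z_n^{\bs}(\bx):=\prod_{c}\prod_{j=1}^p\bigl(1-x_j^{|c|}\bigr)^{s_j}.
\end{equation}
Let $\N=\{0,1,2,\dots\}$, and for $\bk\in\N^p$ let
\[
\bx^{\bk}:=\prod_{j=1}^p x_j^{k_j},
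\qquad
b_{\bk}:=\prod_{j=1}^p(-1)^{k_j}\binom{s_j}{k_j}.
\]
Our aim is a simple proof of the following result, which is
\cite[Theorem~3.1]{Z}.

\begin{theorem}[Zeindler]\label{thm:main}
For all $p\geq1$ and all $\bs,\bx\in\C^p$ with $\norm{\bx}<1$,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\E{Z_n^{\bs}(\bx)}
=\prod_{\bk\in\N^p\setminus\{0\}}\bigl(1-\bx^{\bk}\bigr)^{-b_{\bk}}
=:F(\bx,\bs),
\end{equation}
where the factors may be taken in any order.
\end{theorem}

There are two established approaches. The first, used in \cite{Z} and by
Dehaye and Zeindler \cite[Section~6]{DZ}, compares the cycle counts with
Poisson variables through the Feller coupling. One constructs a limiting random
product, bounds and computes its moments, and justifies the passage to the
limit; in \cite{Z} this is done by uniform integrability or by Montel's
theorem.

The second approach, pointed out in \cite[Sections~5 and~6]{DZ}, is the
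shortest we know of in the literature. One sums over cycle types, using the
sizes of the conjugacy classes, and applies the cycle index identity to write
$\sum_n\E{Z_n^{\bs}(\bx)}t^n$ as an exponential. Rearranging a double series
turns the exponential into an infinite product. One then checks that $1-t$
times this product is holomorphic in a disc of radius greater than~$1$, and
obtains the behaviour of the coefficients from the pole at $t=1$. This method
is carried out in \cite{HNNZ} for nonnegative integer exponents and a class of
generalized Ewens measures.

The proof below goes directly from \eqref{eq:defZ} to \eqref{eq:main}. Expand
each factor of $F(\bx,\bs)$ by the binomial series and multiply out. Then
\emph{$\E{Z_n^{\bs}(\bx)}$ is exactly a partial sum of the resulting series}
(Lemma~\ref{lem:partial}), and it only remains to see that the series converges
absolutely. The proof consists of one count and one inequality, and the
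inequality is the one that makes the product converge in the first place. We
need no coupling, no enumeration by cycle type, no generating function in $n$
and no function theory. The argument is the same for every $p$ and every $\bs$.

The ingredients are classical. Counting permutations together with the
colourings they preserve is the idea behind Burnside's lemma and P\'olya's
theory \cite{P}. The weighted count that we use also occurs in formulas for the
moments of the Dirichlet distribution; see \cite{DS} and
\cite[Appendix~A]{DCTN}. For $s_1=\dots=s_p=-1$, Howe
\cite[Theorem~A(3)]{H} obtains \eqref{eq:main} as a limit of formal power
series by counting orbits. The identity in Lemma~\ref{lem:partial} is itself
equivalent to the generating function of \cite[Theorem~2.12]{Z} and
\cite[Theorem~5.2]{DZ}. Our contribution is the observation that this identity
can be counted directly, for complex exponents, in a form that already displays
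the limit.

Section~\ref{sec:exp} contains the whole proof of Theorem~\ref{thm:main}. In
Section~\ref{sec:cor} we deduce from it the other statements about the limit
that are proved in \cite{Z}.

\section{Expectation of $Z_n^{\bs}(\bx)$}\label{sec:exp}

We fix $\bs,\bx\in\C^p$ with $r:=\norm{\bx}<1$. We first compute the
expectation for each $n$ and then let $n\to\infty$.

\subsection{Definitions and notation}

For $b\in\C$ and $m\in\N$ let
\[
h_m(b):=\frac{b(b+1)\cdots(b+m-1)}{m!},\qquad h_0(b):=1.
\]
Clearly $h_m(1)=1$ and $|h_m(b)|\leq h_m(|b|)$. If $\cyc(\tau)$ denotes the
number of cycles of $\tau$, then
\begin{align}
\sum_{m\geq0}h_m(b)z^m&=(1-z)^{-b}\qquad(|z|<1),\label{eq:newton}\\
\sum_{\tau\in S_m}b^{\cyc(\tau)}&=m!\,h_m(b).\label{eq:rising}
\end{align}
The first identity is the binomial series. The second follows by induction on
$m$: the point $m$ either forms a new cycle or is inserted after one of the
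other $m-1$ points, which gives the factor $b+m-1$.

Since $b_{\bk}=\prod_j h_{k_j}(-s_j)$, multiplying $p$ binomial series gives
\begin{equation}\label{eq:cycle}
\prod_{j=1}^p(1-x_j^m)^{s_j}=\sum_{\bk\in\N^p}b_{\bk}\,(\bx^{\bk})^m
\qquad(m\geq1),
\end{equation}
with absolute convergence. In particular
$B:=\sum_{\bk\neq0}|b_{\bk}\bx^{\bk}|$ is finite.

\begin{definition}
We call the elements of $\N^p$ \emph{colours}. The letter $\nu$ denotes a
family $(\nu_{\bk})_{\bk\neq0}$ of nonnegative integers, indexed by the nonzero
colours, whose support $\supp\nu=\{\bk\neq0:\nu_{\bk}>0\}$ is finite. We set
\[
|\nu|:=\sum_{\bk\neq0}\nu_{\bk},
\qquad
w(\nu):=\prod_{\bk\neq0}h_{\nu_{\bk}}(b_{\bk})\,(\bx^{\bk})^{\nu_{\bk}}.
\]
\end{definition}

\subsection{The expectation as a partial sum}

\begin{lemma}\label{lem:partial}
For every $n\geq1$,
\[
\E{Z_n^{\bs}(\bx)}=\sum_{|\nu|\leq n}w(\nu).
\]
\end{lemma}

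\begin{proof}
Insert \eqref{eq:cycle} into \eqref{eq:defZ} and multiply out. A term
corresponds to a choice of one colour for each cycle of $\sigma$, that is, to a
map $f:\{1,\dots,n\}\to\N^p$ with $f\circ\sigma=f$. Hence
\[
n!\,\E{Z_n^{\bs}(\bx)}
=\sum_{\sigma\in S_n}\ \sum_{f:\,f\circ\sigma=f}\
\prod_{c}b_{f(c)}\bigl(\bx^{f(c)}\bigr)^{|c|}.
\]
This is a finite sum of finite products of absolutely convergent series, so we
may sum over $\sigma$ first.

Fix $f$, and suppose that it gives the colour $\bk$ to $\nu_{\bk}$ points, for
each $\bk\in\N^p$. Choosing $\sigma$ with $f\circ\sigma=f$ means choosing an
arbitrary permutation of each colour class. By \eqref{eq:rising}, the sum over
these $\sigma$ is
\[
\prod_{\bk\in\N^p}\nu_{\bk}!\,h_{\nu_{\bk}}(b_{\bk})\,(\bx^{\bk})^{\nu_{\bk}}
=w(\nu)\prod_{\bk\in\N^p}\nu_{\bk}!\,,
\]
where we used $b_0=\bx^0=1$ and $h_{\nu_0}(1)=1$. A family
$\nu=(\nu_{\bk})_{\bk\neq0}$ occurs if and only if $|\nu|\leq n$. In that case
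$\nu_0=n-|\nu|$, and $\nu$ comes from exactly $n!/\prod_{\bk\in\N^p}\nu_{\bk}!$
maps $f$. Its total contribution is therefore $n!\,w(\nu)$.
\end{proof}

\subsection{Asymptotics for $\norm{\bx}<1$}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K$ be a finite set of nonzero colours. Multiplying finitely many series
\eqref{eq:newton}, we get
\begin{equation}\label{eq:finite}
\sum_{\supp\nu\subseteq K}w(\nu)
=\prod_{\bk\in K}\bigl(1-\bx^{\bk}\bigr)^{-b_{\bk}}.
\end{equation}
We have $|\bx^{\bk}|\leq r$ for $\bk\neq0$, and
$(1-y)^{-1}=1+\frac{y}{1-y}\leq e^{y/(1-r)}$ for $0\leq y\leq r$. The same
multiplication with absolute values thus gives
\begin{equation}\label{eq:bound}
\sum_{\supp\nu\subseteq K}|w(\nu)|
\leq\prod_{\bk\in K}\bigl(1-|\bx^{\bk}|\bigr)^{-|b_{\bk}|}
\leq e^{B/(1-r)}.
\end{equation}
This bound does not depend on $K$, so $\sum_\nu w(\nu)$ converges absolutely.
Letting $K$ increase to the set of all nonzero colours in \eqref{eq:finite}
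shows that its sum is the product in \eqref{eq:main}, in any order. Letting
$n\to\infty$ in Lemma~\ref{lem:partial} shows that its sum is
$\lim_n\E{Z_n^{\bs}(\bx)}$.
\end{proof}

\begin{example}
Let $p=1$ and $s=-1$. Then every $b_k$ equals $1$, and $\nu$ can be read as the
partition with $\nu_k$ parts equal to $k$. Lemma~\ref{lem:partial} says that
$\E{1/Z_n(x)}$ enumerates the partitions with at most $n$ parts by their size.
Theorem~\ref{thm:main} removes the restriction on the number of parts and gives
Euler's product $\prod_{k\geq1}(1-x^k)^{-1}$.
\end{example}

\section{Corollaries of Theorem~\ref{thm:main}}\label{sec:cor}

We keep the notation of Section~\ref{sec:exp}. In particular $\bs\in\C^p$ and
$r=\norm{\bx}<1$.

\subsection{Holomorphicity and speed of convergence}

\begin{corollary}\label{cor:rate}
For $r<\rho<1$ and $n\geq1$,
\[
\bigl|\E{Z_n^{\bs}(\bx)}-F(\bx,\bs)\bigr|\leq\rho^{\,n+1}e^{B/(\rho-r)}.
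\]
The convergence in \eqref{eq:main} is locally uniform on
$\{\norm{\bx}<1\}\times\C^p$, and $F$ is holomorphic there.
\end{corollary}

\begin{proof}
Replacing each $|\bx^{\bk}|$ by $|\bx^{\bk}|/\rho$ in the derivation of
\eqref{eq:bound} replaces $r$ and $B$ by $r/\rho$ and $B/\rho$. Hence
\[
\sum_{|\nu|>n}|w(\nu)|
\leq\rho^{\,n+1}\sum_{\nu}|w(\nu)|\,\rho^{-|\nu|}
\leq\rho^{\,n+1}e^{B/(\rho-r)},
\]
which proves the inequality. By \eqref{eq:newton} we have
$B\leq\prod_j(1-|x_j|)^{-|s_j|}$. So on a compact set $B$ is bounded and $r$
stays away from $1$, and the convergence is uniform. Each
$\E{Z_n^{\bs}(\bx)}$ is a finite sum of holomorphic functions, so the limit is
holomorphic.
\end{proof}

\subsection{The limit in distribution}

In \cite{Z}, convergence in distribution is a step towards
Theorem~\ref{thm:main}. We obtain it as a consequence, since the complex
moments include the Fourier transform of the law of the logarithm.

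Let $Y_1,Y_2,\dots$ be independent Poisson variables with $\E{Y_m}=1/m$. For
$|x|<1$ put
\[
L_n(x):=\sum_{c}\Log\bigl(1-x^{|c|}\bigr),
\qquad
L_\infty(x):=\sum_{m\geq1}Y_m\Log(1-x^m).
\]
The last series converges absolutely almost surely, because
$\Log(1-x^m)=O(|x|^m)$ and $\sum_m Y_m|x|^m$ has finite mean. The formula
\[
Z_n^{\bs}(\bx)=\exp\Bigl(\sum_{j=1}^p s_jL_n(x_j)\Bigr)
\]
holds for finite $n$, and we take it as the definition for $n=\infty$.

\begin{corollary}\label{cor:law}
For $\bs,\bx\in\C^p$ with $\norm{\bx}<1$, the variable $Z_\infty^{\bs}(\bx)$ is
integrable with mean $F(\bx,\bs)$. As $n\to\infty$,
\[
\E{Z_n^{\bs}(\bx)}\to\E{Z_\infty^{\bs}(\bx)}
\qquad\text{and}\qquad
Z_n^{\bs}(\bx)\xrightarrow{d}Z_\infty^{\bs}(\bx).
\]
\end{corollary}

\begin{proof}
Let $\ell_m:=\sum_j s_j\Log(1-x_j^m)=O(r^m)$, so that
$Z_\infty^{\bs}(\bx)=\prod_m e^{\ell_mY_m}$. Recall that
$\E{e^{zY_m}}=\exp((e^z-1)/m)$ for $z\in\C$. The partial products are dominated
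by $\prod_m e^{|\ell_m|Y_m}$, whose mean is
$\exp\bigl(\sum_m(e^{|\ell_m|}-1)/m\bigr)<\infty$ by monotone convergence.
Dominated convergence and \eqref{eq:cycle} give
\[
\E{Z_\infty^{\bs}(\bx)}
=\exp\Bigl(\sum_{m\geq1}\frac{e^{\ell_m}-1}{m}\Bigr)
=\exp\Bigl(\sum_{\bk\neq0}b_{\bk}\sum_{m\geq1}\frac{(\bx^{\bk})^m}{m}\Bigr)
=F(\bx,\bs).
\]
Here the sums may be exchanged because the absolute values of the terms add up
to at most $B/(1-r)$. The convergence of the means is now
Theorem~\ref{thm:main}.

For $\bu\in\C^p$, apply this convergence in $2p$ variables, with
$\bx'=(\bx,\overline{\bx})$ and $\bs'=\frac{i}{2}(\overline{\bu},\bu)$. Since
$L_n(\overline{x})=\overline{L_n(x)}$, we have
\[
Z_n^{\bs'}(\bx')
=\exp\Bigl(i\operatorname{Re}\sum_{j=1}^p\overline{u_j}\,L_n(x_j)\Bigr)
\qquad(1\leq n\leq\infty).
\]
So the characteristic function of $(L_n(x_j))_{j\leq p}\in\C^p=\R^{2p}$
converges pointwise to that of $(L_\infty(x_j))_{j\leq p}$. By L\'evy's
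continuity theorem these vectors converge in distribution. It remains to apply
the continuous map $(z_j)_{j\leq p}\mapsto\exp(\sum_j s_jz_j)$.
\end{proof}

Convergence of $Z_n$ as a random holomorphic function on the unit disc is also
known; see Coste, Lambert and Zhu \cite{CLZ}, and Fran\c{c}ois \cite{F} for a
class of generalized Ewens measures.

\section{Concluding Remarks}

The generating function of \cite{Z,DZ} was not needed, but it is easily
recovered. Put $Z_0^{\bs}(\bx):=1$. For $|t|<1$ and $\norm{\bx}<1$,
Lemma~\ref{lem:partial} and \eqref{eq:finite}, with $t\bx^{\bk}$ in place of
$\bx^{\bk}$, give
\[
\sum_{n\geq0}\E{Z_n^{\bs}(\bx)}t^n
=\frac{1}{1-t}\sum_{\nu}w(\nu)\,t^{|\nu|}
=\prod_{\bk\in\N^p}\bigl(1-t\bx^{\bk}\bigr)^{-b_{\bk}}.
\]
If $\bs\in\N^p$, the product is a rational function, and the coefficient of
$t^n$ on each side is a polynomial in $\bx$. The identity of coefficients then
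holds for all $\bx\in\C^p$. This is the starting point for the separate results
of \cite[Section~4]{Z} on growth rates on the unit circle. They are obtained
there by partial fractions, and we have not reproved them.

\end{document}
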